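# A Short Proof for Differentially Private $k$-PCA with Adaptive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ i.i.d. random $d\times d$ matrices with mean $\Sigma$, the $k$-DP-PCA algorithm of Düngler and Sanyal (2025) privately finds a $k$-dimensional subspace of nearly maximal variance, with an error that shrinks with the randomness of the data. We give a short, self-contained proof of their main theorem. The analysis of Oja's iteration reduces to the triangle inequality in two second-moment norms. The perturbation analysis of deflation reduces to one application of Ky Fan's principle. We keep the original model, sample-size condition and error rate. The printed theorem needs two repairs, and we show by example that both are necessary: its range-finding subroutine can abort and is replaced, and the hidden logarithms must include the inverse variance when the variance is superpolynomially small.

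## 1 Introduction

Principal Component Analysis (PCA) summarizes data by the directions in which it varies most. In *stochastic $k$-PCA* one observes independent matrices $A_1,\dots,A_n$ with common mean $\Sigma$, for instance $A_i=x_ix_i^\top$. The goal is to find $k$ orthonormal directions that capture almost as much of $\Sigma$ as its top $k$ eigenvectors.

When each $A_i$ belongs to an individual, one also asks for differential privacy (DP). Clipping the samples at a fixed norm gives privacy noise proportional to their size, even if their fluctuations are much smaller.

**Example 1 (Spiked Covariance).** Let $x_i=\pm v+\sigma z_i$, with $v$ a unit vector and $z_i$ standard Gaussian. As $\sigma\to0$, the matrices $x_ix_i^\top$ keep norm about one but become nearly identical. The privacy noise should then vanish too.

Liu et al. (2022) achieved this for $k=1$ by running Oja's algorithm on minibatches and privately estimating the spread of each batch. Düngler and Sanyal (2025) extended the result to all $k$ by deflation. Their proof rewrites the private update as Oja's algorithm on Gaussian-perturbed matrices and controls these by matrix concentration. It then proves four moment estimates for random matrix products, one of them of fourth order, and tracks the deflated spectrum by repeated use of Weyl's inequality. The guarantees of the private subroutines are imported.

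**Our Contributions.** We prove the theorem from three short lemmas.

1. *Deflation.* The eigengap of the deflated matrix falls short of the original gap by at most the variance lost so far. Thus the quantity we want to bound also controls the next round.
2. *Oja's iteration.* The noise in one step is small relative to the iterate in two norms, given by the trace and the operator norm of the second-moment matrix. The operator norm shows that the signal survives, and the trace shows that the rest contracts.
3. *Private gradients.* Step 2 does not need unbiased noise, so a few gradients may be clipped. The range finder can then be a noisy count, whose analysis needs no covariance estimation.

We use no matrix concentration, fourth moments or eigenvalue perturbation bounds. The only outside results are the variational principles for eigenvalues and standard privacy mechanisms.

Section 2 fixes the setting, Section 3 states the theorem, and Section 4 states the lemmas. Section 5 discusses related work. Complete proofs are in the appendix.

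## 2 Problem formulation

Let $\Sigma\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and fix $1\le k<d$. We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $\tilde O$ and $\gtrsim$ hide factors polylogarithmic in $n,d,1/\varepsilon,\ln(1/\delta)$ and polynomial in $K$, with exponents that may depend on $a$. The parameters $K$ and $a$ are defined below.

**Definition 1 (Utility).** A matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns is *$\zeta$-approximate* if $\operatorname{Tr}(U^\top\Sigma U)\ge(1-\zeta^2)\sum_{i\le k}\lambda_i$.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(X)\in F]\le e^\varepsilon\Pr[\mathcal M(X')\in F]+\delta$ for all events $F$ and all input sequences $X,X'$ that differ in one entry.

This is the natural definition for an algorithm that forms batches by position. Düngler and Sanyal state theirs for adding or removing an element of a multiset. Appendix D deduces that version too.

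**Assumption A.** The matrices $A_i\in\mathbb R^{d\times d}$ are i.i.d. and not necessarily symmetric. For positive parameters $M,V,K,a,\gamma$ they satisfy:

- **A.1** $\mathbb E A_i=\Sigma$ and $\Delta:=\min_{i\le k}(\lambda_i-\lambda_{i+1})>0$. Put $\kappa'=\lambda_1/\Delta$.
- **A.2** $\|A_i-\Sigma\|\le\lambda_1M$ almost surely.
- **A.3** Both $\mathbb E[(A_i-\Sigma)(A_i-\Sigma)^\top]$ and $\mathbb E[(A_i-\Sigma)^\top(A_i-\Sigma)]$ have norm at most $\lambda_1^2V$.
- **A.4** Let $\gamma^2=\lambda_1^{-2}\max_{\|u\|=1}\|\mathbb E[(A_i-\Sigma)uu^\top(A_i-\Sigma)^\top]\|$. For all unit vectors $u,v$ and orthogonal projections $P$,
$$\mathbb E\exp\left(\left(\frac{|u^\top P(A_i-\Sigma)Pv|}{K\lambda_1\gamma}\right)^{1/a}\right)\le2 .$$

The original prints $1$ on the right of A.4, which would force $A_i=\Sigma$. We use the weaker, intended condition. Since $\lambda_1\ge\lambda_1-\lambda_{k+1}\ge k\Delta$, we always have $k\le\kappa'$.

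Throughout we put
$$L=\big\lceil12\ln\big(nd(2+1/V)\big)\big\rceil,\qquad \ell=\ln(4/\delta),\qquad p=\frac1{1000k}.$$

## 3 Main Results

### 3.1 The Algorithm

The algorithm takes a batch size $B$ and learning rates $\eta_t$. Put $m=\lfloor n/k\rfloor$, $T=\lfloor m/B\rfloor$ and $b=\lfloor B/2\rfloor$.

> **Algorithm 1: $k$-DP-PCA** (Düngler and Sanyal, 2025)
>
> Set $P_0=I$. For $i=1,\dots,k$:
> 1. Run Algorithm 2 on the next $m$ samples with projection $P_{i-1}$, obtaining $u_i$.
> 2. Set $P_i=P_{i-1}-u_iu_i^\top$.
>
> Return $U=[u_1,\dots,u_k]$.

> **Algorithm 2: ModifiedDP-PCA**, with projection $P$
>
> Draw $\omega_0$ uniformly from the unit sphere of $\operatorname{Im}P$. For $t=1,\dots,T$:
> 1. Form $g_j=PA_jP\omega_{t-1}$ for the first $b$ samples $A_j$ of the $t$-th batch.
> 2. Compute $r=\mathrm{PrivRange}(g_1,\dots,g_b)$ and $\hat g_t=\mathrm{PrivMean}(g_1,\dots,g_b;r)$.
> 3. Let $\omega_t$ be $\omega_{t-1}+\eta_tP\hat g_t$, scaled to unit length.
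>
> Return $\omega_T$.

PrivRange estimates the spread of the gradients. PrivMean finds a center by coordinatewise private histograms, clips around it, averages, and adds Gaussian noise. Both are specified in Appendix E. The Gaussian noise makes the vector in step 3 nonzero almost surely. The columns of $U$ are orthonormal because $u_i\in\operatorname{Im}P_{i-1}$.

### 3.2 Upper Bound

**Theorem 1 (Main Theorem).** *Let $\varepsilon,\delta\in(0,0.9)$ and $1\le k<d$.*

**Privacy.** *On arbitrary inputs, and for any fixed tuning parameters, $k$-DP-PCA is $(\varepsilon,\delta)$-DP.*

**Utility.** *Let Assumption A hold, and take $\eta_t=1/\lambda_1$ and $B=\lfloor m/(8L^2)\rfloor$. Suppose that, for a large enough constant $C$,*
$$
n\gtrsim C\max\begin{cases}
e^{\kappa'^2}+\dfrac{d\kappa'\gamma\sqrt{\ln(1/\delta)}}{\varepsilon}+\kappa'M+\kappa'^2V+\dfrac{\sqrt d\,(\ln(1/\delta))^{3/2}}{\varepsilon},\\[1ex]
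\lambda_1^2\kappa'^2k^3V,\\[1ex]
\dfrac{\kappa'^2\gamma k^2d\sqrt{\ln(1/\delta)}}{\varepsilon}.
\end{cases}\tag{1}
$$
*Then with probability at least $0.99$ the output is $\zeta$-approximate with*
$$
\zeta=\tilde O\left(\kappa'\left(\sqrt{\frac{Vk}{n}}+\frac{\gamma dk\sqrt{\ln(1/\delta)}}{\varepsilon n}\right)\right).\tag{2}
$$
*Here $L$ counts as a logarithmic factor. It is $O(\ln(nd))$ whenever $V\ge(nd)^{-O(1)}$.*

*Remark.* The proof uses neither A.2 nor the last two lines of (1). The tuning uses $\lambda_1$ and $V$, as the original learning rates do, but $V$ enters only through $L$. The algorithm is not told $\gamma$, $K$, $a$, $M$ or $\Delta$.

*Remark (The two repairs).* Appendix F shows that the printed theorem fails without each of the following changes.

1. **The range finder.** The printed PrivRange comes from Liu et al. (2022). Their guarantee for it uses a direction-dependent tail bound stronger than A.4, and batches of size at least of order $d$. Under Assumption A and (1) alone it can abort with probability tending to one. We replace it and adjust the bin width and constants of PrivMean to match. Our utility proof also covers the printed subroutines whenever they behave as the original proof supposes (see the end of Section 4).
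2. **Tiny variance.** Without the $\ln(1/V)$ in $L$, (2) would promise exact convergence in boundedly many steps as $V\to0$. The original proof drops an additive error of order $1/n$ at this point. Since $V$ is only an upper bound, one may instead replace it by $\max(V,n^{-c})$ for any constant $c$. This removes $\ln(1/V)$ and leaves an arbitrarily small inverse-polynomial additive error.

## 4 Technical Results

The utility analysis needs only one property of the private subroutines.

**Definition 3 (Accurate gradients).** Step 2 of Algorithm 2 is *$\beta$-accurate* if the following holds for every fixed $P$ and unit vector $\omega\in\operatorname{Im}P$. On a fresh batch, with $\bar g=\frac1b\sum_jg_j$, there is a *success* event of probability at least $1-p/T$ such that
$$e:=(\hat g-\bar g)\mathbf 1_{\text{success}}\qquad\text{satisfies}\qquad\mathbb E[ee^\top]\preceq\lambda_1^2\beta^2I .$$

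The error $e$ may be biased and may depend on the batch in any way.

**Theorem 2 (Explicit bound).** *Assume A.1 and A.3, let the gradients be $\beta$-accurate, and put $s=\sqrt{V/b}+\beta\sqrt d$. Suppose that*
$$0<\eta_t\le1/\lambda_1,\qquad\Delta\sum_{t\le T}\eta_t\ge8L,\qquad k\kappa'Ts\le10^{-6}.\tag{3}$$
*Then with probability at least $0.99$ the output of Algorithm 1 is $500\kappa's$-approximate.*

Theorem 2 follows from the next two lemmas. For a projection $P$ of rank at least two, let $\mu_1(P)\ge\mu_2(P)$ be the top two eigenvalues of $P\Sigma P$ on $\operatorname{Im}P$. Let $v(P)\in\operatorname{Im}P$ be a unit top eigenvector. Write $\theta_i$ for the angle between $u_i$ and $v(P_{i-1})$, and let
$$\Gamma_i=\sum_{j\le i}\big(\lambda_j-u_j^\top\Sigma u_j\big)$$
be the variance lost in the first $i$ rounds.

**Lemma 1 (Deflation).** *For every $i\le k$,*
$$\mu_1(P_{i-1})-\mu_2(P_{i-1})\ge\Delta-\Gamma_{i-1}\qquad\text{and}\qquad\Gamma_i\le\Gamma_{i-1}+\lambda_i\sin^2\theta_i .$$

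**Lemma 2 (One round).** *Under the hypotheses of Theorem 2, fix $P$ with $\mu_1(P)-\mu_2(P)\ge\Delta/2$. Let $\theta$ be the angle between $v(P)$ and the output of Algorithm 2. There is an event $G$ with*
$$\Pr(G)\ge1-3p\qquad\text{and}\qquad\mathbb E[\sin^2\theta\;\mathbf 1_G]\le(34\kappa's)^2 .$$

The last lemma supplies the accurate gradients.

**Lemma 3 (Private gradients).** *Step 2 of Algorithm 2 is $(\varepsilon,\delta)$-DP in $g_1,\dots,g_b$. Under A.4, put $R=K\gamma L^a+\sqrt{V/(nd)}$. There is an absolute constant $C_1\ge1$ such that, if $R\le n$ and $b\ge C_1L^2\sqrt d\,\ell^{3/2}/\varepsilon$, the step is $\beta$-accurate with*
$$\beta=\frac{C_1RL^2\sqrt{d\ell}}{\varepsilon b}.$$

*Remark (The printed subroutines).* The original proof starts from the premise that, with high probability, the estimated variance is $O(\lambda_1^2\gamma^2)$ and no gradient is clipped. On that event $\hat g-\bar g$ is just the Gaussian noise. So whenever the premise holds with probability $1-p/T$ per step, the printed subroutines satisfy Definition 3 with $\beta=\tilde O(\gamma\sqrt{d\ell}/(\varepsilon b))$. Theorem 2 then gives (2) for them as well.

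## 5 Related Work and Open Problems

**Related Work.** The theorem and Algorithms 1 and 2 are due to Düngler and Sanyal (2025), building on Liu et al. (2022). Düngler and Sanyal (2026) obtain a better dependence on $k$, without the exponential sample-size term, by analyzing a block version of Oja's algorithm. That result assumes symmetric samples, the stronger tail bound of Liu et al., and $n\gtrsim dk/\varepsilon$, so it does not contain Theorem 1.

The closest work to Lemma 2 is that of Gu et al. (2026), who showed that second moments suffice to analyze Oja's algorithm, even without an eigengap. Their argument treats i.i.d. matrix updates for $k=1$. It uses eigenvalue majorization, von Neumann's trace inequality and estimates for Gaussian quadratic forms. Lemma 2 needs a gap and is less sharp in $T$, but it avoids these tools and allows biased, adaptive errors. Both Gu et al. and Ene and Nguyen (2026) give gap-free private algorithms for $k=1$, with noise calibrated to a public scale.

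Several ingredients of our proof have earlier sources.

- The operator-norm estimate is a version of the bound of Jain et al. (2016) on the second moment of the Oja product.
- Normalizing by the initial overlap appears in Allen-Zhu and Li (2017). Treating sampling and privacy errors as one perturbation follows Hardt and Price (2014).
- The second inequality of Lemma 1 is the deflation argument of Jambulapati et al. (2024), also used in the original proof.
- Choosing a radius that clips only a few points follows Huang et al. (2021) and Dong and Yi (2021). Testing a radius by counting pairs follows Tsfadia et al. (2022).
- PrivMean is the estimator of Liu et al., based on Karwa and Vadhan (2018).

**Open Problems.** The condition $n\ge e^{\kappa'^2}$ forces $k\le\kappa'\le\sqrt{\ln n}$, so the notation in Theorem 1 cannot distinguish powers of $k$ or $\kappa'$. Like the original proof, we use this condition to make $T$ polylogarithmic. We also use it to verify the sample-size requirements. Theorem 2 has no such condition, but taking $T=\Theta(\kappa'L)$ there puts $\kappa'^{3/2}$ and $\kappa'^2$ in front of the two terms of (2). We do not know whether an equally short argument gives optimal powers of $k$ and $\kappa'$.

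## 6 Conclusion

The guarantee for $k$-DP-PCA follows from a variational inequality, a second-moment recursion and a counting argument. Because the recursion tolerates bias, the subroutines can be analyzed directly under Assumption A.

# Appendix

Appendix A lists the standard facts we use. Appendices B and C prove Lemmas 1 and 2, and Appendix D proves both theorems. Appendix E specifies the subroutines and proves Lemma 3. Appendix F, which is not part of the proof, justifies the two repairs.

## A Preliminaries

### A.1 Mathematics Preliminaries

We use two variational principles (Horn and Johnson, 2012, Chapter 4).

- **Courant–Fischer.** Every subspace of codimension $i-1$ contains a unit vector $w$ with $w^\top\Sigma w\ge\lambda_i$.
- **Ky Fan.** Orthonormal vectors $w_1,\dots,w_j$ satisfy $\sum_{i\le j}w_i^\top\Sigma w_i\le\sum_{i\le j}\lambda_i$.

In all utility proofs we divide the samples by $\lambda_1$ and multiply the learning rates by $\lambda_1$. Thus **$\lambda_1=1$, $\Delta=1/\kappa'$ and $\eta_t\le1$.**

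The number $X=nd(2+1/V)$ satisfies $X\ge\max(4,k,nd,nd/V)$ and $2^{-L}\le X^{-8}$. Together with $kTb\le n$, this gives
$$2^{-L}\le p\sqrt{V/(nd)},\qquad 4bd\,e^{-L}\le p/T,\qquad 2^L\ge2n.\tag{4}$$

### A.2 Differential Privacy Preliminaries

The first three facts are in Dwork and Roth (2014, Chapter 3 and Appendices A and B).

- **Laplace mechanism.** Adding independent $\mathrm{Lap}(c/\varepsilon')$ noise to each coordinate of a query with $\ell_1$-sensitivity at most $c$ is $(\varepsilon',0)$-DP. Also $\Pr[|\mathrm{Lap}(x)|>xL]=e^{-L}$.
- **Gaussian mechanism.** For $\varepsilon'<1$, adding $\mathcal N(0,\sigma^2I)$ to a query with $\ell_2$-sensitivity at most $c$ is $(\varepsilon',\delta')$-DP if $\sigma>c\sqrt{2\ln(1.25/\delta')}/\varepsilon'$.
- **Composition.** Privacy parameters add under adaptive composition. Moreover, let $\varepsilon'<1$, $\delta'\le1/2$ and $\varepsilon_0=\varepsilon'/(2\sqrt{2d\ln(1/\delta')})$. Then $d$ mechanisms that are each $(\varepsilon_0,\delta_0)$-DP are jointly $(\varepsilon',d\delta_0+\delta')$-DP.
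- **Stable histogram** (see Karwa and Vadhan, 2018, Lemma 2.3). Given countably many disjoint bins, add independent $\mathrm{Lap}(2/\varepsilon_0)$ noise to each nonzero count. Release the bins and noisy counts that exceed $1+(2/\varepsilon_0)\ln(2/\delta_0)$. This is $(\varepsilon_0,\delta_0)$-DP.

## B Analysis of Deflation

*Proof of Lemma 1.* Write $\mu_j=\mu_j(P_{i-1})$. Since $\operatorname{Im}P_{i-1}$ has codimension $i-1$, Courant–Fischer gives $\mu_1\ge\lambda_i$.

Apply Ky Fan's principle to $u_1,\dots,u_{i-1}$ together with the top two eigenvectors of $P_{i-1}\Sigma P_{i-1}$ in $\operatorname{Im}P_{i-1}$. This gives $\mu_1+\mu_2\le\lambda_i+\lambda_{i+1}+\Gamma_{i-1}$. Hence
$$\mu_1-\mu_2=2\mu_1-(\mu_1+\mu_2)\ge\lambda_i-\lambda_{i+1}-\Gamma_{i-1}\ge\Delta-\Gamma_{i-1}.$$

For the second inequality, $u_i\in\operatorname{Im}P_{i-1}$ and $P_{i-1}\Sigma P_{i-1}\succeq0$ give $u_i^\top\Sigma u_i\ge\mu_1\cos^2\theta_i\ge\lambda_i-\lambda_i\sin^2\theta_i$. ∎

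## C Analysis of Oja's Algorithm

For a random vector $Y$, define
$$\|Y\|_{\rm tr}=\big(\mathbb E\|Y\|^2\big)^{1/2},\qquad\|Y\|_{\rm op}=\max_{\|u\|=1}\big(\mathbb E(u^\top Y)^2\big)^{1/2}.$$
Their squares are the trace and the operator norm of $\mathbb E[YY^\top]$. Both satisfy the triangle inequality, and $\|Y\|_{\rm tr}\le\sqrt d\,\|Y\|_{\rm op}$.

*Proof of Lemma 2.* We work in $\operatorname{Im}P$ and write $S=P\Sigma P$, $v=v(P)$ and $\mu_j=\mu_j(P)$. Condition (3) and $k\le\kappa'$ imply
$$T\ge8\kappa',\qquad s\le\Delta/8,\qquad Ts\le p^{3/2}/4.\tag{5}$$

**Step 1: An unnormalized iterate.** Write $\omega_0=x/\|x\|$, with $x$ standard Gaussian on $\operatorname{Im}P$. With probability at least $1-p$ we have $|v^\top x|\ge p$. Condition on any such value of $v^\top x$, and choose the sign of $v$ to make it positive. Then $y_0=x/(v^\top x)$ satisfies
$$v^\top y_0=1,\qquad\mathbb E[y_0y_0^\top]=vv^\top+\frac{P-vv^\top}{(v^\top x)^2},\qquad\text{so}\quad\|y_0\|_{\rm op}\le1/p.$$

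Let $W_t$ be the average of $P(A_j-\Sigma)P$ over the $b$ samples used at step $t$. Let $e_t$ be the error of that step, as in Definition 3. Define
$$
y_t=D_ty_{t-1}+\frac{\eta_t}{1+\eta_t\mu_1}\,\xi_t,\qquad
D_t=\frac{I+\eta_tS}{1+\eta_t\mu_1},\qquad
\xi_t=W_ty_{t-1}+\|y_{t-1}\|\,Pe_t .
$$
This recursion is defined whether or not the steps succeed, so we never condition on success. At a successful step, $P\hat g_t=(S+W_t)\omega_{t-1}+Pe_t$. Hence, if all steps succeed, each $y_t$ is a positive multiple of $\omega_t$.

The symmetric matrix $D_t$ fixes $v$. Since $\eta_t\mu_1\le1$, its norm on the orthogonal complement of $v$ is
$$\frac{1+\eta_t\mu_2}{1+\eta_t\mu_1}\le1-\frac{\eta_t\Delta}{4}.$$

**Step 2: The noise is small in both norms.** We claim that
$$\|\xi_t\|_{\rm tr}\le s\,\|y_{t-1}\|_{\rm tr}\qquad\text{and}\qquad\|\xi_t\|_{\rm op}\le s\,\|y_{t-1}\|_{\rm op}.\tag{6}$$

The matrix $W_t$ is independent of $y_{t-1}$ and is an average of $b$ independent centered terms. By A.3, for every fixed $w$, both $\mathbb E\|W_tw\|^2$ and $\mathbb E\|W_t^\top w\|^2$ are at most $(V/b)\|w\|^2$. Given the past, $\mathbb E[e_te_t^\top]\preceq\beta^2I$, and so $\mathbb E\|e_t\|^2\le\beta^2d$. Conditioning on the past in each term of $\xi_t$ gives the first inequality.

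For the second, fix a unit vector $u$. Conditioning on $W_t$ gives
$$\mathbb E(u^\top W_ty_{t-1})^2\le\mathbb E\|W_t^\top u\|^2\,\|y_{t-1}\|_{\rm op}^2\le\frac Vb\|y_{t-1}\|_{\rm op}^2 .$$
Conditioning on the past gives
$$\mathbb E\big[\|y_{t-1}\|^2(u^\top Pe_t)^2\big]\le\beta^2\|y_{t-1}\|_{\rm tr}^2\le\beta^2d\,\|y_{t-1}\|_{\rm op}^2 .$$
Adding the square roots proves (6).

**Step 3: The component along $v$ stays near one.** By (6) and $\|D_t\|\le1$, we have $\|y_t\|_{\rm op}\le(1+s)^t/p\le2/p$ for all $t\le T$. Since $v^\top D_t=v^\top$, (5) and (6) give
$$\big(\mathbb E(v^\top y_t-1)^2\big)^{1/2}\le\sum_{j\le t}\|\xi_j\|_{\rm op}\le\frac{2Ts}{p}\le\frac{\sqrt p}{2}.\tag{7}$$
By Markov's inequality, $\Pr[v^\top y_T<1/2]\le p$.

**Step 4: The other components contract.** Let $q_t=\|(I-vv^\top)y_t\|_{\rm tr}$. By (7), $\|y_t\|_{\rm tr}\le q_t+2$. Using (6) and then $s\le\Delta/8$,
$$q_t\le\Big(1-\frac{\eta_t\Delta}4\Big)q_{t-1}+\eta_ts\,(q_{t-1}+2)\le\Big(1-\frac{\eta_t\Delta}8\Big)q_{t-1}+2\eta_ts .$$
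Therefore $q_t-16\kappa's\le(1-\eta_t\Delta/8)(q_{t-1}-16\kappa's)$. Since $q_0\le\sqrt d/p$, (3) and (4) give
$$q_T\le16\kappa's+e^{-L}\sqrt d/p\le16\kappa's+\sqrt{V/n}\le17\kappa's .$$

Let $G$ be the event that $|v^\top x|\ge p$, all $T$ steps succeed, and $v^\top y_T\ge1/2$. Then $\Pr(G)\ge1-3p$. On $G$ we have $\sin\theta\le2\|(I-vv^\top)y_T\|$. Squaring, taking expectations and averaging over $v^\top x$ gives $\mathbb E[\sin^2\theta\,\mathbf 1_G]\le(34\kappa's)^2$. ∎

## D Proof of Main Theorem

*Proof of Theorem 2.* Put $\zeta=500\kappa's$ and $\Lambda=\sum_{i\le k}\lambda_i\le k$. By (3) and $T\ge8\kappa'$ we have $\zeta\le10^{-4}/(k\kappa')$, so $\zeta^2\Lambda\le\Delta/2$.

Call round $i$ *regular* if $\Gamma_{i-1}\le\Delta/2$. The earlier rounds determine both $P_{i-1}$ and whether round $i$ is regular, and they are independent of its samples. By Lemma 1, a regular round has gap at least $\Delta/2$. So Lemma 2 applies to it, conditionally on the earlier rounds.

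Let $G_i$ be the event that round $i$ is regular and the event of Lemma 2 occurs in it. Then
$$Z=\sum_{i\le k}\lambda_i\sin^2\theta_i\,\mathbf 1_{G_i}\qquad\text{satisfies}\qquad\mathbb EZ\le(34\kappa's)^2\Lambda .$$
By Markov's inequality and a union bound, with probability at least $1-(34/500)^2-3kp>0.99$ we have both $Z\le\zeta^2\Lambda$ and $G_i$ for every regular round $i$.

On this event every round is regular. Indeed, round 1 is regular, and if rounds $1,\dots,i$ are regular then Lemma 1 gives
$$\Gamma_i\le Z\le\zeta^2\Lambda\le\Delta/2 .$$
For $i=k$, the bound $\Gamma_k\le\zeta^2\Lambda$ says that $U$ is $\zeta$-approximate. ∎

*Proof of Theorem 1.* **Privacy.** Each sample is used in at most one step, so replacing it does not affect the steps before that one. Given their outputs, $P$ and $\omega_{t-1}$ are fixed, and only one gradient changes. That step is $(\varepsilon,\delta)$-DP by Lemma 3. Everything after it is post-processing with unchanged samples.

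**Utility.** Condition (1) gives $n\ge e^{\kappa'^2}$, so $k\kappa'\le\kappa'^2\le L$. Also $\ell=O(\ln(1/\delta))$, because $\delta<0.9$. The last term in the first line of (1) gives $n\ge CL^5\sqrt d\,\ell^{3/2}/\varepsilon$ for a large constant $C$. By the choice of $B$,
$$8L^2\le T\le16L^2,\qquad b=\Theta\Big(\frac n{kL^2}\Big),\qquad b\ge\frac{C_1L^2\sqrt d\,\ell^{3/2}}\varepsilon .$$

Define $R$ and $\beta$ as in Lemma 3. By the last inequality, the term $\sqrt{V/(nd)}$ in $R$ contributes at most $\sqrt{V/n}$ to $\beta\sqrt d$. Hence
$$s\le2\sqrt{\frac Vb}+\frac{C_1KL^{a+2}\gamma d\sqrt\ell}{\varepsilon b}
=O\left(L\sqrt{\frac{Vk}n}+KL^{a+4}\,\frac{\gamma dk\sqrt\ell}{\varepsilon n}\right).\tag{8}$$

The first line of (1) also gives $n\ge CL^{a+9}(V+K\gamma d\sqrt\ell/\varepsilon)$, and hence $s\le10^{-8}L^{-3}$. (It is not essential that $\gtrsim$ hide the factor $K$. If $s>10^{-8}L^{-3}$, then $\zeta=1$ satisfies (2), and every output is $1$-approximate.)

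Since $R/b\le\beta\le s\le1$, we have $R\le n$. So Lemma 3 shows that the gradients are $\beta$-accurate. Condition (3) holds because
$$\Delta\sum_t\eta_t=T/\kappa'\ge8L\qquad\text{and}\qquad k\kappa'Ts\le16L^3s\le10^{-6}.$$
Theorem 2 gives $\zeta=500\kappa's$, which is (2) by (8). ∎

*Remark (Adding or removing a sample).* Treat $n$ as public. Pad the input multiset with zero matrices if it has fewer than $n$ elements. Then run the algorithm on a uniformly random ordered sample of $n$ elements, drawn without replacement. This does not change the law of $n$ i.i.d. inputs.

For multisets $\mathcal S$ and $\mathcal S\cup\{A\}$, the two sequences can be coupled to differ in at most one entry. If $|\mathcal S|<n$, exchange $A$ for a zero matrix. Otherwise, if $A$ is drawn, exchange it for a uniformly random undrawn element. Averaging Definition 2 over the coupling gives $(\varepsilon,\delta)$-DP for add/remove neighbors.

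## E Algorithms used in ModifiedDP-PCA

Put
$$h=\frac{18L^2}\varepsilon,\qquad\varepsilon_0=\frac{\varepsilon}{6\sqrt{2d\ell}},\qquad\delta_0=\frac\delta{4d}.$$

> **Algorithm 3: PrivRange$(g_1,\dots,g_b)$**
>
> 1. For each $r\in\{\lambda_12^{-L},\lambda_12^{-L+1},\dots,\lambda_12^L\}$, compute
> $$N(r)=\tfrac1b\,\#\{(i,j)\in[b]^2:\|g_i-g_j\|_\infty>r\}$$
> and add independent $\mathrm{Lap}(18L/\varepsilon)$ noise.
> 2. Return the smallest $r$ whose noisy value is at most $h$. If there is none, return the largest $r$.

> **Algorithm 4: PrivMean$(g_1,\dots,g_b;r)$**
>
> 1. In each coordinate, run the $(\varepsilon_0,\delta_0)$ stable histogram with bins $[jr,(j+1)r)$, $j\in\mathbb Z$. Set that coordinate of a center $c$ to the left endpoint of the released bin with the largest noisy count, or to $0$ if no bin is released.
> 2. Clip each $g_i$ coordinatewise to the box $c+[-3r,3r]^d$.
> 3. Return the average of the clipped vectors plus $\sigma z$, where $z\sim\mathcal N(0,I)$ and $\sigma=18r\sqrt{2d\ell}/(\varepsilon b)$.

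*Proof of Lemma 3.* **Privacy.** Replacing one gradient changes each of the at most $3L$ values $N(r)$ by at most $2$. So PrivRange is $(\varepsilon/3,0)$-DP. Given $r$, the $d$ histograms are jointly $(\varepsilon/3,\delta/2)$-DP, by composition with $\delta'=\delta/4$. Given $r$ and $c$, the clipped average has sensitivity at most $6r\sqrt d/b$, so its noisy release is $(\varepsilon/3,\delta/2)$-DP. These parameters sum to $(\varepsilon,\delta)$.

**Accuracy.** Recall that $\lambda_1=1$. Declare success if every coordinate of every $g_i$ is within $R$ of its expectation, and every Laplace variable has magnitude at most $L$ times its scale.

By A.4 and Markov's inequality, each of the $bd$ coordinates fails with probability at most $2e^{-L}$. There are at most $3L+bd\le2bd$ Laplace variables. So the failure probability is at most $4bd\,e^{-L}\le p/T$, by (4). Assume success in the next three paragraphs. In particular, $\|g_i-g_j\|_\infty\le2R$ for all $i,j$.

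*The radius.* By (4) and $R\le n$, the grid contains a value in $[2R,4R)$, and $N$ vanishes there. So the returned radius satisfies $r<4R$ and $N(r)\le2h$. Now $N(r)$ is the average over $i$ of the number of gradients farther than $r$ from $g_i$. Hence some gradient $g_*$ has all but at most $2h$ of the gradients within $\ell_\infty$-distance $r$. Call these gradients *near*.

*The center.* For $C_1$ large, the hypothesis on $b$ makes each of $2h$, the histogram threshold, and the noise bound $2L/\varepsilon_0$ at most $b/20$. In each coordinate, the near gradients occupy at most three bins. One of these has noisy count at least $\frac13\cdot\frac{19b}{20}-\frac b{20}>\frac b4$ and is released. A bin with no near gradient has noisy count at most $b/10$. So the winning bin contains a near gradient in every coordinate, and $\|c-g_*\|_\infty\le2r$.

*The clipping.* The box therefore contains all near gradients, including $g_*$. Clipping any other gradient moves each coordinate toward that of $g_*$ without passing it, hence by at most $2R$. So the average moves by at most $4hR\sqrt d/b$ in Euclidean norm.

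Since $r<4R$ on success and $e=0$ otherwise, every unit vector $u$ satisfies
$$|u^\top e|\le\frac{72RL^2\sqrt d}{\varepsilon b}+\frac{72R\sqrt{2d\ell}}{\varepsilon b}\,|u^\top z| .$$
As $\mathbb E(u^\top z)^2=1$, this gives $\mathbb E(u^\top e)^2\le\beta^2$ for $C_1$ large. ∎

## F Why the Repairs are Needed

### F.1 The printed range finder can abort

The printed PrivRange takes differences of disjoint pairs of gradients and splits them into $Q$ groups of $b'$ differences each. It computes the top eigenvalue of each group's second-moment matrix. It then runs a stable histogram on these values, with bins whose endpoints have ratio $2^{1/4}$. If no bin is released it returns $\bot$, and the algorithm cannot continue.

Let $d\to\infty$ with $k=1$, $\varepsilon=1/2$, $n=\lceil d^{2/3}\rceil$ and $\delta=1/n$. With the original batch size $\Theta(n/\ln^3n)$, we have $Q=\Theta(\ln n)$ and $b'=\Theta(n/\ln^4n)$. Take
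$$\Sigma=v_1v_1^\top,\qquad A=\Sigma+\gamma\big(\chi\,v_1v_1^\top+\rho\,(I-v_1v_1^\top)\big),\qquad\gamma=1/d .$$
Here $v_1$ is a unit vector, $\chi$ is a random sign, and $\rho\in[-1,1]$ is symmetric and independent of $\chi$. Assumption A holds with $\kappa'=1$, $M=\gamma$, $V=\gamma^2$, $K=2$ and $a=1$. Condition (1) holds for large $d$.

Put $\nu=(\ln d)^{1/4}$. Let $\rho$ be nonzero with probability $\nu/b'$, and in that case let $\ln|\rho|$ be uniform on $[-\frac1{10}\ln d,\,0]$.

Consider the first call, and fix $\omega_0$ with $(v_1^\top\omega_0)^2\le(\ln d)/d$. This holds with probability $1-o(1)$. With probability $1-o(1)$, a given group contains between $1$ and $4\nu$ nonzero values of $\rho$, no two in the same pair. Let $\rho_{\max}$ be their largest magnitude. Since $\rho_{\max}^2/b'\ge d^{-1/5}/n\gg(\ln d)/d$, the $\chi$ term is negligible. The group's eigenvalue then lies between $\frac12\gamma^2\rho_{\max}^2/b'$ and $8\nu\gamma^2\rho_{\max}^2/b'$.

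To land in a specified bin, such a group must have some $\ln|\rho|$ in a specified interval of length $O(\ln\nu)$. This has probability $O(\nu\ln\nu/\ln d)=o(1)$. The groups are independent, so the expected fraction of pairs of groups sharing a bin is $o(1)$. Thus, with probability $1-o(1)$, every count is $o(Q)=o(\ln n)$. Each of the at most $Q$ occupied bins is then released with probability at most $n^{-1+o(1)}$. So the first call returns $\bot$ with probability $1-o(1)$.

### F.2 The error cannot vanish with $V$ at fixed $n$

Take $d=2$, $k=1$, $\Sigma=\operatorname{diag}(2,1)$ and $A=\Sigma\pm2\gamma I$ with a random sign. Then $M=\gamma$, $V=\gamma^2$, $K=2$ and $a=1$. Fix $n$ satisfying the printed condition (1) for all $\gamma\le1$, and let $\gamma\to0$.

Unless the algorithm aborts, its steps approach the noiseless Oja steps, uniformly over learning rates $\eta_t\ge0$. A noiseless step multiplies the tangent of the angle to the top eigenvector by $(1+\eta_t)/(1+2\eta_t)\ge1/2$. The limiting tangent is therefore at least $2^{-n}$ times the initial one, so the error does not tend to zero. Without the factor $\ln(1/V)$ in the hidden logarithms, (1) would continue to hold while the right side of (2) tends to zero.
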